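# Which Cascaded Networks of Threshold Logic Units Can Be Made Parallel?

Claude

*Autonomous unpublished manuscript*

Cascades are considered in which each threshold logic unit receives the input vector and the outputs of earlier units, at prescribed delays and with prescribed signs. Every fixed finite pattern of delays and signs is classified. For three explicit families of patterns, a cascade with real inputs is equivalent to a network of nearly linear size with a bounded number of layers. For every other pattern, cascades of polynomial length compute on binary inputs exactly the nonuniform class $\mathrm{NC}^1$, so that such a transformation exists only if $\mathrm{TC}^0=\mathrm{NC}^1$. One repeated unit with three delays and connecting weights $2,-1,4$ already has this power.

## I. INTRODUCTION

Takiyama (1980) transformed a cascade of $K$ threshold logic units into a two-layer network of $2K$ units, and offered the result as a link between serial and parallel processing. In his cascade each unit hears only its immediate predecessor. The closely related linear decision lists have since been studied in detail (Turán and Vatan, 1997; Chattopadhyay *et al.*, 2019; Dahiya *et al.*, 2023; Podolskii and Prior, 2026). A serial device, however, commonly has several delays, as does the neuron equation of Caianiello (1961). This raises the question of which ways of connecting a cascade still allow it to be made parallel.

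Algebra supplies the means of attack. Products in a solvable monoid can be computed in bounded depth (Barrington and Thérien, 1988), whereas products in a nonsolvable group capture all of $\mathrm{NC}^1$ (Barrington, 1989). When gates and wiring may be chosen freely, $\mathrm{NC}^1$ is reached by circuits of width four (Barrington, 1989), and by three one-bit registers with exclusive-or updates (Ben-Or and Cleve, 1992). Monotone circuits of bounded width on a cylinder are on the solvable side (Hansen *et al.*, 2006). These results do not locate the boundary for threshold units, which cannot form an exclusive-or, under a prescribed wiring.

This paper locates the boundary for every finite pattern of delays and signs. Three families of patterns admit a transformation to boundedly many layers (Theorem 1). All other patterns give exactly $\mathrm{NC}^1$ on binary inputs (Theorem 3), and hence admit no such transformation of polynomial size if $\mathrm{TC}^0\ne\mathrm{NC}^1$, as is conjectured. When a unit hears its $w$ predecessors, the change occurs at $w=3$ for arbitrary weights and at $w=5$ for positive weights. At $w=3$ it occurs even if all units have the same connecting weights (Theorem 2). When the delays are allowed to grow, one of the three families can still be evaluated in polylogarithmically many layers, while the other patterns simulate general circuits (Theorem 4).

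## II. THE CASCADED NETWORK WITH SEVERAL DELAYS

Let $\Theta[p]=1$ for $p>0$ and $\Theta[p]=-1$ otherwise. We regard $1$ as true, and write $0$ for $-1$ in strings of bits.

A *pattern* $S$ is a finite nonempty set of pairs $(d,\sigma)$, where the delay $d$ is a positive integer and $\sigma=\pm1$. An *$S$-cascade* of $K$ units with input $x\in R^n$ is given by

$$y_j=\Theta\Big[b_j\cdot x+b_{j0}+\sum_{d<j}c_{jd}\,y_{j-d}\Big],\qquad j=1,\dots,K,\tag{1}$$

where $(d,\operatorname{sign}c_{jd})\in S$ whenever $c_{jd}\neq0$. The parameters are real and may depend on $j$. The output is $y_K$.

If all delays are multiples of $q$, only every $q$th unit affects the output. We therefore divide the delays by their greatest common divisor, and assume throughout that this has been done. The largest delay $w$ is called the *memory*. Takiyama's case is $w=1$.

We call $S$ *tame* if, for some positive integers $a,b$ and signs $\sigma,\tau$, one of the following holds:

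$$w\le2,\tag{2}$$

$$S\subseteq\{(a,\sigma),\ (b,\tau),\ (a+b,\sigma\tau)\},\tag{3}$$

$$S\subseteq\{(1,\sigma),\ (2,+1),\ (3,\sigma),\ (4,+1)\}.\tag{4}$$

Otherwise $S$ is *wild*. A pattern satisfying (3) is called *planar*.

In a *layered network* of threshold units, the first layer receives $x$, and each later layer receives outputs of earlier layers. The class $\mathrm{TC}^0$ consists of the families of Boolean functions having such networks with boundedly many layers and polynomially many units. The class $\mathrm{NC}^1$ consists of those having Boolean circuits of fan-in two and logarithmic depth. All classes are nonuniform. A threshold function of $n$ bits has integer weights of $O(n\log n)$ digits (Muroga, 1971), and so lies in $\mathrm{NC}^1$.

Let us describe (1) by $w$ registers $X_1,\dots,X_w$. Fix $\varepsilon$ with $(w,\varepsilon)\in S$, and extend the notation to all integer indices by

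$$X_{i+w}=\varepsilon X_i.$$

After unit $j$ we keep $X_i=y_i$ for the last $w$ indices $i$. With $u_j=b_j\cdot x+b_{j0}$, unit $j$ then performs the update

$$X_j\leftarrow\Theta\Big[u_j+\varepsilon c_{jw}X_j+\sum_{d<w}c_{jd}X_{j-d}\Big].\tag{5}$$

We put $c_{jd}=0$ for $d\ge j$, so the initial state is immaterial. Let $M_S$ be the monoid of maps of $\{\pm1\}^w$ generated by all updates (5) that $S$ permits.

Let $M$ be a monoid of maps of a finite set, composed from left to right. For a subset $P$, let $G(M,P)$ be the group of permutations of $P$ induced by those members of $M$ which map $P$ onto itself. A subgroup of $M$ acts faithfully on the image of its identity element. Hence, if every $G(M,P)$ is solvable, so is every subgroup of $M$.

We use the following known results.

**(A)** If all subgroups of a finite monoid are solvable, the product of $K$ elements is computed by circuits of bounded depth and polynomial size with AND, OR, NOT and modular counting gates (Barrington and Thérien, 1988). It is therefore in $\mathrm{TC}^0$. Any Boolean function having such circuits also has three-layer threshold networks of size $2^{(\log K)^{O(1)}}$ (Yao, 1990; Beigel and Tarui, 1994).

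**(B)** Every nonsolvable finite group has an element $g\ne1$ with the following property. For each $f$ in $\mathrm{NC}^1$ there is a list of polynomially many instructions, each selecting one of two group elements according to one input bit, whose product is $g$ if $f(x)=1$ and is $1$ otherwise (Barrington, 1989).

**(C)** In a 2-connected regular simple graph other than a polygon, place distinct tokens on all vertices but one, and let tokens slide along edges into the vacancy. The sequences of slides which return the vacancy to its place realize every even permutation of the tokens. They realize every permutation if the graph is not bipartite (Wilson, 1974).

**(D)** Monotone circuits whose graphs are planar can be evaluated, from their descriptions, by circuits of polynomial size and polylogarithmic depth (Yang, 1991; Delcher and Kosaraju, 1995).

LEMMA 1. *Let $\Delta$ be a solvable permutation group with $\gamma^{-1}M\gamma=M$ for all $\gamma\in\Delta$. If $G(M\Delta,P)$ is nonsolvable, so is $G(M,P)$.*

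*Proof.* Consider the pairs $(\pi,\gamma)$ in which $\pi$ is a permutation of $P$ induced by $m\gamma$ for some $m\in M$. They form a group, which projects onto $G(M\Delta,P)$ and is thus nonsolvable. Its projection to the solvable group $\Delta$ has kernel $G(M,P)$. ∎

## III. THE TRANSFORMATION OF TAME CASCADES

We begin with a remark on monotone maps. An orbit of a finite group of order-preserving permutations is an antichain. If a sequence of monotone maps permutes this orbit, its members stay pairwise incomparable at every intermediate stage, since comparable states remain comparable.

A *ring update* acts on bits arranged in a circle of length at least three. It replaces one bit by a monotone function of that bit and its two neighbors. The next lemma is essentially the interval argument of Hansen *et al.* (2006), which we prove in the form needed here.

LEMMA 2. *If $M$ is generated by ring updates, every $G(M,P)$ is abelian.*

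*Proof.* We may assume $|P|\ge2$. Call an update *unanimous* if its function maps $000$ to $0$ and $111$ to $1$. We first reduce to such updates.

Follow a sequence of updates that permutes $P$. At each stage call a cell *live* if it is not constant on the current image of $P$, and *dead* otherwise. There is always a live cell. *Fill* each configuration by giving every dead cell the value of the nearest live cell before it. Filling is injective on the current image of $P$.

An update at cell $h$ is reproduced on the filled configurations as follows. If $h$ is live afterwards, substitute the constant values of the dead arguments into the function. The resulting function is monotone and nonconstant, hence unanimous, and we apply it at $h$. If $h$ is dead afterwards, we copy its predecessor into it. In both cases we then copy the new value along the dead cells following $h$. All these updates are unanimous. The filling is the same at the beginning and at the end, so the reduction is complete.

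A unanimous update never increases the number of unequal adjacent pairs. Along a sequence that permutes $P$, this number is therefore constant for each member of $P$. In particular, the middle of a window $010$ or $101$ is never changed. Constant configurations are fixed.

A nonconstant configuration is a union of maximal *arcs* of 1's. We claim that each arc evolves exactly as it would alone. If the updated window is not $101$, at most one arc meets it, and the claim is clear. If the window is $101$, its middle stays $0$, and by monotonicity it stays $0$ for each arc alone.

Thus a sequence which permutes $P$ maps the set of all arcs of members of $P$ onto itself, and this action determines the action on $P$. It suffices to show that the group so induced on arcs acts cyclically on each orbit.

By the opening remark, the arcs of an orbit are incomparable at every stage, so their left ends are distinct. An update moves a left end only by changing $001$ to $011$ or $011$ to $001$, and a monotone function cannot do both. Hence at most one left end moves at a time, and it moves to an adjacent unoccupied place. The cyclic order of the left ends is preserved, and the orbit is only rotated. ∎

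LEMMA 3. *If $S$ is tame, every $G(M_S,P)$ is solvable.*

*Proof.* In case (2) there are at most four states.

Let $S$ be planar with $w\ge3$. Then, for some $a$ prime to $w$,

$$S\subseteq\{(a,\sigma),\ (w-a,\sigma\varepsilon),\ (w,\varepsilon)\}.\tag{6}$$

Put

$$Y_k=\sigma^kX_{ka}.\tag{7}$$

This sequence determines the state. It satisfies $Y_{k+w}=\sigma^w\varepsilon^aY_k$, so we may regard it as a circle of $2w$ bits. By (5) and (6), an update of $X_{ka}$ is monotone in $X_{ka}$, $\sigma X_{(k-1)a}$ and $\sigma X_{(k+1)a}$. It therefore amounts to two ring updates, at the nonadjacent cells $k$ and $k+w$, and Lemma 2 applies.

There remains case (4) with $w=4$, since (4) is planar for smaller $w$. All updates are now monotone in the four variables $\sigma^iX_i$. Identify states with subsets of a four-element set. An antichain containing a singleton has at most $1+3$ members, and the same holds dually. Hence an antichain of five or more states consists of two-element sets.

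An orbit of this size would consist of two-element sets at every stage. But an update changes only one register, so none of these states could move, a contradiction. All orbits thus have at most four points, and the group is solvable. ∎

THEOREM 1. *Let $S$ be tame and let $\delta>0$. Every $S$-cascade of $K$ units is equivalent, on real inputs, to a layered network with $O(1)$ layers and $O(K^{1+\delta})$ units. It is also equivalent to a four-layer network with $2^{(\log K)^{O(1)}}$ units. The constants depend only on $S$ and $\delta$.*

*Proof.* Let the first layer consist of the $2^wK$ units

$$\Theta\Big[b_j\cdot x+b_{j0}+\sum_d c_{jd}s_d\Big],\qquad j=1,\dots,K,\quad s\in\{\pm1\}^w.\tag{8}$$

For each $j$, their outputs tabulate the member of $M_S$ performed by unit $j$. The output of the cascade is determined by the product of these $K$ members. Lemma 3 and (A) give the second assertion.

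They also give networks with boundedly many layers and $O(B^c)$ units for products of $B$ members, where $c$ depends only on $S$. Arrange these networks in a tree of fan-in $B=\lceil K^{\delta/c}\rceil$. The tree has bounded height and $O(K^{1+\delta})$ units in all. ∎

For $w=1$, two layers suffice by Takiyama's theorem. This fails for every pattern with $w\ge2$, however many units are allowed. The obstruction is of the familiar exclusive-or kind (see Brightwell *et al.*, 1996). Take $(a,\sigma)\in S$ with $a<w$, put $K=2w+1$, and let

$$\begin{aligned}
y_{w+1-a}&=\Theta[\sigma\varepsilon x_1], & y_{K-a}&=\Theta[\sigma(x_2-1)+\varepsilon y_{w+1-a}],\\
y_1&=\Theta[x_3], & y_{w+1}&=\Theta[\varepsilon(x_4-1)+\varepsilon y_1],
\end{aligned}$$

and $y_K=\Theta[\sigma y_{K-a}+\varepsilon y_{w+1}+1]$. At the points $x_i=z_i\eta^i$, with $z_i=\pm1$ and small $\eta>0$, the output is $(z_1\wedge z_2)\vee(z_3\wedge z_4)$.

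In a given two-layer network, each first-layer unit is constant or equal to some $\pm z_i$ on these points, once $\eta$ is small enough. The output is then a threshold function of $z$. No threshold function accepts $1100$ and $0011$ while rejecting $1010$ and $0101$.

## IV. TWO SYSTEMS WITH THREE REGISTERS

The updates in this section merge states. Nonsolvable groups are obtained by following five of the eight states and never letting two of them meet.

LEMMA 4. *Arrange three bits $A,B,C$ cyclically. Let $M$ be generated by the operations*

$$V\leftarrow V\wedge(\pm U),\qquad V\leftarrow V\vee(\pm U),\tag{9}$$

*where $U$ is the predecessor of $V$. Then some $G(M,P)$ is nonsolvable.*

*Proof.* The negations of single bits and the cyclic shift generate a solvable group $\Delta$ which normalizes $M$. Let $P$ consist of the states

$$p_0=110,\quad p_1=111,\quad p_2=011,\quad p_3=001,\quad p_4=101.$$

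The operation $A\leftarrow A\wedge C$, followed by negation of $A$, induces $(p_1\,p_2)(p_3\,p_4)$.

The operations $C\leftarrow C\wedge B$ and $B\leftarrow B\vee(-A)$, in this order, take the five states to $110,111,011,010,100$. Following them by $(A,B,C)\mapsto(-C,A,B)$ induces $(p_0\,p_1\,p_2\,p_3\,p_4)$.

These two even permutations have orders $2$ and $5$, and their product has order $3$. They therefore generate the alternating group on $P$, and Lemma 1 applies. ∎

Next consider the recurrence with fixed connecting weights

$$y_j=\Theta[u_j+2y_{j-1}-y_{j-2}+4y_{j-3}].\tag{10}$$

Put $s_d=(1+y_{j-d})/2$, and number the states by $r=1+2s_1-s_2+4s_3\in\{0,\dots,7\}$. The input $u_j=8-2k$ gives $y_j=1$ exactly when $r\ge k$. It thus induces the map

$$t_k(r)=\rho_{r\bmod4}+\begin{cases}2,&r\ge k,\\0,&r<k,\end{cases}\qquad(\rho_0,\rho_1,\rho_2,\rho_3)=(5,1,4,0).\tag{11}$$

LEMMA 5. *There are a multiple $\ell$ of $3$ and a nonsolvable group of permutations of $P=\{1,\dots,5\}$, each element of which is induced by a word of length $\ell$ in $t_1,t_3,t_4,t_5,t_7$.*

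*Proof.* Negation of all three bits is the map $\mu(r)=7-r$, and $\mu t_k\mu=t_{8-k}$. Listing the images of $1,\dots,5$ in order, we find from (11) that

$$12345\xrightarrow{t_3}14273\xrightarrow{t_4}17420\xrightarrow{t_4}12745\xrightarrow{t_5}14253,$$

$$12345\xrightarrow{t_3t_4}17420\xrightarrow{t_1}32765\xrightarrow{\mu}45012\xrightarrow{t_4}73514\xrightarrow{t_5}20315\xrightarrow{t_3}45213.$$

These are the permutations $(2\,4\,5\,3)$ and $(1\,4)(2\,5\,3)$. The cube of the second is $(1\,4)$, and conjugation by the first yields every transposition $(1\,i)$. So they generate the symmetric group.

By Lemma 1, the words without $\mu$ induce a nonsolvable group on $P$. Its commutator subgroup is also nonsolvable. If a word $v$ permutes $P$, then $v^{59}$ induces the inverse permutation. Hence every commutator is induced by a word of length divisible by $3$. Since $t_4^3$ is the identity, the lengths can be made equal. ∎

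THEOREM 2. *Every function in $\mathrm{NC}^1$ is computed, on binary inputs, by a cascade (10) of polynomial length in which each $u_j$ depends on at most one input bit and takes values in $\{0,\pm2,\pm6\}$.*

*Proof.* Apply (B) to the group of Lemma 5, and choose a state $p$ moved by $g$. The first three units, in which the missing terms of (10) are omitted, produce $p$ by inputs $\pm6$.

Replace each instruction by $\ell$ units. The input to each of them is the affine function of the relevant bit whose two values select the corresponding letters of the two words.

The final state is $pg$ or $p$ according as $f(x)$ is true or false. These states differ in one of the last three outputs, and we end the cascade there. It computes $f$ or $-f$, with a sign that does not depend on $f$. If the sign is negative, we begin with $-f$ instead. ∎

## V. THE WILD CASCADES

Let $w\ge3$. Call a map of the register states *switchable* if it is performed by a run of units permitted by $S$ when a binary input $z$ is $1$, while the same run performs the identity when $z=-1$. Runs begin after a multiple of $2w$ units and have length divisible by $2w$. They can be padded, because the update $X_j\leftarrow\Theta[X_j]$ changes nothing. The switchable maps form a monoid $M^*$.

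We say that $X_j$ *reads* the literal $\sigma X_{j-d}$ if $(d,\sigma)\in S$ and $d<w$. Let $\lambda$ be a constant, a literal read by $X_j$, or the AND or OR of two such literals from different registers. Then

$$X_j\leftarrow X_j\vee\lambda,\qquad X_j\leftarrow X_j\wedge\lambda,\qquad X_j\leftarrow\lambda\tag{12}$$

are switchable. Indeed, $\lambda=\Theta[e]$, where $e$ is $\pm1$, a literal, or the sum of two literals and $\pm1$. Since $|e|\le3$, the units

$$\Theta[\,4X_j+e\pm2(1+z)\,]$$

give the first two maps. The third is their product.

If $(w,-\varepsilon)\in S$ as well, a register can be negated before and after such a unit. In that case we also say that $X_j$ reads $-\sigma X_{j-d}$, and (12) remains valid.

Let $\Gamma$ be the graph on the $w$ registers with an edge of sign $\tau$ between $p$ and $q$ whenever $X_p$ reads $\tau X_q$. Two parallel edges count as a cycle. A cycle is *negative* if the product of its signs is $-1$. Renaming a register by its negative reverses the signs of its edges and preserves the form of (12). If no cycle is negative, all edges can be made positive in this way (Harary, 1953).

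The simple graph underlying $\Gamma$ is connected and vertex-transitive, hence regular and 2-connected. It is a polygon exactly when the delays below $w$ lie in a set $\{a,w-a\}$. If it is not a polygon and $w\le5$, it is complete.

Suppose that it is a polygon and that $S$ is not planar, and take $(a,\sigma)\in S$ with $a<w$. Since (6) fails,

$$S\ \text{ contains }\ (a,-\sigma),\ \ (w,-\varepsilon),\ \text{ or }\ (w-a,-\sigma\varepsilon).\tag{13}$$

In the first two cases $X_j$ reads both $X_{j-a}$ and $-X_{j-a}$. In the third, $X_j$ reads $\sigma X_{j-a}$ and $X_{j-a}$ reads $-\sigma X_j$. In every case, adjacent registers are joined by edges of both signs.

Now leave one register vacant, and call the contents of the others the *bits*. We move them by copying, a standard device for automata networks (Dömösi and Nehaniv, 2005). If the vacancy $X_p$ reads $\tau X_q$, then $X_p\leftarrow\tau X_q$ *slides* a bit along an edge and multiplies it by the sign of that edge.

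A slide can be undone. Continue sliding with the same signed delay, so that the vacancy travels round a cycle of some length $m$. After $m(m-1)$ slides each bit on this cycle has gone round once, and after $2m(m-1)$ slides all signs are restored too. Thus slides are available in both directions along every edge. Each operation below ends with the vacancy at its original place, where we reset it to $-1$.

LEMMA 6. *Let $w\ge4$ and let $S$ be nonplanar. After a suitable renaming, the following operations on the $w-1$ bits are switchable, by runs of $w^{O(1)}$ units.*

(i) *If $\Gamma$ is not a polygon: $V\leftarrow V\wedge U$ and $V\leftarrow V\vee U$, for any two bits $U,V$.*

(ii) *If $\Gamma$ has a negative cycle: the operations (9), for some cyclic order of the bits.*

*Proof.* Suppose that, after some slides, a register holds $\alpha V$ and reads $\beta U$, where $\alpha,\beta=\pm1$. Applying (12) and undoing the slides gives $V\leftarrow V\wedge\alpha\beta U$ and $V\leftarrow V\vee\alpha\beta U$. So we need only bring bits together with the desired relative sign.

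Let $\Gamma$ not be a polygon. By (C), any two bits and the vacancy can be brought to any three registers. At most $w^3$ slides are needed, since this bounds the number of their joint positions. If no cycle is negative, make all edges positive, and (i) follows.

Otherwise take a shortest negative cycle. It misses some register, for a cycle through all registers has a chord, which produces a shorter negative cycle. Bring $U$ and the vacancy onto the cycle, with $V$ outside it. Sending the bits on the cycle once round negates $U$ and leaves $V$ unchanged. We may perform or omit this step before bringing $U$ and $V$ together. Both relative signs are thus available, which proves (i) and (ii).

Let $\Gamma$ be a polygon. Order the bits in the direction from $j$ to $j+a$, and slide the vacancy to the place just before $U$. The register holding its successor $V$ then reads the register holding $U$. By (13), we may slide $U$ into the vacancy along a positive edge and back along a negative one. Both relative signs are again available. ∎

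LEMMA 7. *If $S$ is wild, some $G(M^*,P)$ is nonsolvable.*

*Proof.* We distinguish three cases.

*Case 1: $w=3$.* Here $\Gamma$ is a polygon. In the first two cases of (13), Lemma 4 applies directly.

In the third case, each register reads both others, and the two directed triangles have opposite signs. Number the registers along the positive triangle, and rename them so that its edges are positive. Each $X_j$ then reads $X_{j-1}$ and $-X_{j-2}$, with indices modulo $3$.

The updates belonging to $t_1$ and $t_3$ take the OR of $X_j$ with, respectively, the OR and the AND of these two literals. Those belonging to $t_5$ and $t_7$ take the AND of $X_j$ with the same two functions. The update belonging to $t_4$ changes nothing. All are switchable, so Lemma 5 applies.

*Case 2: $w\ge4$ and $\Gamma$ has a negative cycle.* Use Lemma 6(ii), and let $A,B,C$ be three consecutive bits. Any remaining bits serve to copy $C$ round to the predecessor of $A$, and are cleared afterwards. This gives all the operations of Lemma 4.

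*Case 3: $w\ge4$ and $\Gamma$ has no negative cycle.* By (13), $\Gamma$ is not a polygon. Moreover, each delay has only one sign.

Suppose that $w=4$. Then $S$ contains the delay $2$ and an odd delay $a$. The two edges of delay $2$ between opposite registers form a cycle of sign $\varepsilon$, so $\varepsilon=1$. A triangle with delays $a,a,2$ shows that the delay $2$ is positive. If both $1$ and $3$ occur, their parallel edges show that they have the same sign. Thus (4) holds, contrary to assumption.

Hence $w\ge5$. Make all edges positive, so that slides merely permute the bits. If $w\ge6$, then (C) gives all even permutations of at least five bits, and we are done.

Let $w=5$. By (C), all permutations of the four bits are available. Since $\Gamma$ is not a polygon, one delay is twice another modulo $5$. We may therefore number the registers $0,\dots,4$ so that $X_i$ reads $X_{i-1}$ and $X_{i-2}$. Keep bits $A,C,D,B$ in registers $0,2,3,4$, and perform

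$$X_1\leftarrow X_4,\qquad X_4\leftarrow X_4\wedge(X_2\vee X_3),\qquad X_2\leftarrow X_2\vee(X_0\wedge X_1),\qquad X_1\leftarrow-1.$$

The effect is

$$(A,B,C,D)\mapsto\big(A,\ B\wedge(C\vee D),\ C\vee(A\wedge B),\ D\big).\tag{14}$$

Name a state by its true bits, and let $P=\{AB,AD,BC,BD,CD\}$. The map (14) sends $AB$ to $AC$ and fixes the other four states of $P$. Followed by the exchange of $B$ and $C$, it induces on $P$ the transposition of $BD$ and $CD$.

The exchanges $A\leftrightarrow C$ and $B\leftrightarrow D$ fix $BD$, and together they act transitively on the other four states. We therefore obtain every transposition involving $BD$, and so the whole symmetric group on $P$. ∎

THEOREM 3. *Let $S$ be a fixed wild pattern. On binary inputs, $S$-cascades of polynomial length compute exactly the functions in $\mathrm{NC}^1$. Moreover, all $S$-cascades can be transformed, on real inputs, to layered networks with $O(1)$ layers and $K^{O(1)}$ units if and only if $\mathrm{TC}^0=\mathrm{NC}^1$.*

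*Proof.* Apply (B) to the group of Lemma 7. The first $2w$ units set up a state $p$ moved by $g$. An instruction on $x_i$ is replaced by two switchable runs, with $z=x_i$ and $z=-x_i$. The final states $p$ and $pg$ differ in one of the last $w$ outputs, and we finish as in Theorem 2. Thus every function in $\mathrm{NC}^1$ is computed.

Conversely, the units (8) are in $\mathrm{NC}^1$ on binary inputs, and a product in $M_S$ is computed by a balanced binary tree. This proves the first assertion.

If the transformation exists, the first assertion gives $\mathrm{NC}^1\subseteq\mathrm{TC}^0$, and the reverse inclusion always holds. If the classes coincide, the product in $M_S$ has networks of polynomial size with boundedly many layers. Placing such a network after (8) gives the transformation. ∎

For example, if both signs are allowed at each permitted delay, the pattern is tame exactly when $w\le2$. The two delays $1$ and $3$ then already give $\mathrm{NC}^1$. With all delays $1,\dots,w$ present, positive weights are tame exactly when $w\le4$, and negative weights exactly when $w\le2$.

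## VI. CASCADES WITH LONG DELAYS

So far the constants have depended on $S$. For large memory only (3) remains of the three tame families, and it continues to mark a boundary. All constants in this section are absolute.

THEOREM 4. (a) *If $S$ is planar, every $S$-cascade of $K$ units is equivalent, on real inputs, to a layered network with $(\log K)^{O(1)}$ layers and $K^{O(1)}$ units.*

(b) *Let $S$ be nonplanar with $w\ge5$. Every circuit with at most $w-2$ nodes, each an input literal or a two-input AND or OR gate, is equivalent on binary inputs to an $S$-cascade of $w^{O(1)}$ units.*

*Proof.* (a) Discarding unused delays and dividing by the common divisor preserves planarity. We may therefore assume $w<K$, and by Theorem 1 also $w\ge3$. Each unit has at most three connecting weights, so eight units of the form (8) tabulate its update.

Draw the $2w$ cells (7) as parallel wires along a cylinder. A monotone function of a cell $V$ and its neighbors $L,R$ can be written as $(V\vee f_0)\wedge f_1$, where $f_0,f_1$ are monotone functions of $L,R$. We have

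$$V\vee(L\wedge R)=(L\vee V)\wedge(V\vee R),\qquad V\vee(L\vee R)=(L\vee V)\vee(V\vee R).$$

These identities and their duals implement the two steps between the neighboring wires without crossings. The remaining choices of $f_0,f_1$ are constants or single variables, and are immediate.

For each $x$ we thus obtain a planar monotone circuit of size $O(K)$. Each part of its description is determined by boundedly many first-layer outputs, so (D) applies.

(b) It suffices to have the operations $V\leftarrow V\wedge U$ and $V\leftarrow V\vee U$ between any two of $w-2$ bits. We then assign a bit to each node, load the input literals by (12), and evaluate the gates in order. The sign of the output is corrected, if necessary, by starting from the complementary circuit.

If $\Gamma$ is not a polygon, Lemma 6(i) supplies these operations. Otherwise we use Lemma 6(ii) and the usual crossing of wires by exclusive-or (cf. Goldschlager, 1977). Treat one of the $w-1$ bits as a second vacancy, which slides reversibly as before. On three consecutive bits $L,V,R$, with $R$ vacant, perform

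$$R\leftarrow V,\quad V\leftarrow V\wedge L,\quad R\leftarrow R\wedge(-V),\quad V\leftarrow V\vee(-L),\quad R\leftarrow R\vee(-V).$$

This leaves $L$ unchanged and puts into $R$ the exclusive-or of the original $L$ and $V$. Regarding $V$ as vacant and undoing the slides, we have added a bit to its successor modulo $2$.

The commutator of the additions of bit $i$ to bit $j$ and of bit $j$ to bit $k$ adds bit $i$ to bit $k$. By halving distances, any bit can therefore be added to any other with $O(w^2)$ adjacent additions. Three additions exchange two bits. Any two bits can thus be made adjacent, and (9) supplies the required operations. ∎

Take any sequence of nonplanar patterns whose $n$th member has memory between $n$ and $n^{O(1)}$. By (b), their cascades of polynomial length compute every function having circuits of polynomial size. The conclusion of (a) can hold for them only if all such functions have circuits of polynomial size and polylogarithmic depth.

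## VII. CONCLUSIONS

The transformation of a cascade to two layers is always possible, on real inputs, exactly when the memory is one. Boundedly many layers suffice for the patterns (2)–(4). For every other fixed pattern, the existence of a transformation of polynomial size to boundedly many layers is equivalent to $\mathrm{TC}^0=\mathrm{NC}^1$. The list of tame patterns is therefore complete unless these classes coincide, which we have not excluded.

Two finer questions remain. One is the least number of layers that permits polynomial size for a given tame pattern. The other is to classify the individual vectors of connecting weights which, like $(2,-1,4)$, give all of $\mathrm{NC}^1$ when used in every unit.

## REFERENCES

- BARRINGTON, D. A. (1989), Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹, *J. Comput. System Sci.* **38**, 150–164.
- BARRINGTON, D. A. M., AND THÉRIEN, D. (1988), Finite monoids and the fine structure of NC¹, *J. Assoc. Comput. Mach.* **35**, 941–952.
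- BEIGEL, R., AND TARUI, J. (1994), On ACC, *Comput. Complexity* **4**, 350–366.
- BEN-OR, M., AND CLEVE, R. (1992), Computing algebraic formulas using a constant number of registers, *SIAM J. Comput.* **21**, 54–58.
- BRIGHTWELL, G., KENYON, C., AND PAUGAM-MOISY, H. (1996), Multilayer neural networks: One or two hidden layers?, *in* "Advances in Neural Information Processing Systems 9," pp. 148–154.
- CAIANIELLO, E. R. (1961), Outline of a theory of thought-processes and thinking machines, *J. Theoret. Biol.* **1**, 204–235.
- CHATTOPADHYAY, A., MAHAJAN, M., MANDE, N., AND SAURABH, N. (2019), Lower bounds for linear decision lists, arXiv:1901.05911.
- DAHIYA, Y., VIGNESH, K., MAHAJAN, M., AND SREENIVASAIAH, K. (2023), Linear threshold functions in decision lists, decision trees, and depth-2 circuits, ECCC Report TR23-012.
- DELCHER, A. L., AND KOSARAJU, S. R. (1995), An NC algorithm for evaluating monotone planar circuits, *SIAM J. Comput.* **24**, 369–375.
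- DÖMÖSI, P., AND NEHANIV, C. L. (2005), "Algebraic Theory of Automata Networks," SIAM, Philadelphia.
- GOLDSCHLAGER, L. M. (1977), The monotone and planar circuit value problems are log space complete for P, *SIGACT News* **9**(2), 25–29.
- HANSEN, K. A., MILTERSEN, P. B., AND VINAY, V. (2006), Circuits on cylinders, *Comput. Complexity* **15**, 62–81.
- HARARY, F. (1953), On the notion of balance of a signed graph, *Michigan Math. J.* **2**, 143–146.
- MUROGA, S. (1971), "Threshold Logic and Its Applications," Wiley-Interscience, New York.
- PODOLSKII, V., AND PRIOR, M. (2026), Alternation depth of threshold decision lists, *in* "Proc. ICALP 2026," LIPIcs **374**, Article 148.
- TAKIYAMA, R. (1980), A relationship between the cascaded network and the two-layer network of threshold logic units, *Inform. and Control*.
- TURÁN, G., AND VATAN, F. (1997), Linear decision lists and partitioning algorithms for the construction of neural networks, *in* "Foundations of Computational Mathematics," pp. 414–423, Springer, Berlin.
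- WILSON, R. M. (1974), Graph puzzles, homotopy, and the alternating group, *J. Combin. Theory Ser. B* **16**, 86–96.
- YANG, H. (1991), An NC algorithm for the general planar monotone circuit value problem, *in* "Proc. 3rd IEEE Symposium on Parallel and Distributed Processing," pp. 196–203.
- YAO, A. C.-C. (1990), On ACC and threshold circuits, *in* "Proc. 31st IEEE Symposium on Foundations of Computer Science," pp. 619–627.
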